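# Pivot Rules for the Primal Network Simplex Algorithm That Do Not Read the Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give pivot rules with which the primal network simplex algorithm solves the minimum-cost circulation problem from any starting basis without reading a capacity or a flow value. Every pivot is on a negative cycle, degenerate pivots are counted, and ties in the ratio test are broken by a fixed perturbation. On a network with $n$ vertices, $m$ arcs, and no multiple arcs, a randomized rule makes $O(n^2m\log(2m/n))$ pivots in expectation, and a deterministic rule makes $O(n^2m\log n\log(2m/n))$. Both bounds improve on the $O(nm^2\log n)$ of Orlin, whose rule obeys the same restriction; the first does so by a factor of $\Omega(m/n)$. For integer costs of magnitude at most $C$, both rules also meet his $O(nm\log(nC))$ bound. We then give a deterministic rule that does not read the costs either. It sees only the successive bases and which arcs may enter them. It makes $O(nm^3\log n)$ pivots, and a variant makes $O(m^3\log n)$ if no cycle has zero cost. The rules use polynomially many arithmetic operations (in expectation, for the randomized rule).

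## 1. Introduction

The primal network simplex algorithm can take exponentially many pivots on a minimum-cost circulation problem if the entering arcs are chosen badly [26]. Tarjan [23] gave a rule with a subexponential bound, $n^{(\log n)/2+O(1)}$. He, and independently Goldfarb and Hao [11], obtained polynomial bounds by admitting pivots that increase the cost. Orlin [20] removed the need for such pivots. His rule makes
$$O(nm\cdot\min\{\log(nC),\ m\log n\})$$
pivots, and Tarjan [24] implemented it in logarithmic amortized time per pivot. We know of no better published bound for general networks. Other kinds of algorithm are faster [5,19], but our concern here is the number of pivots.

The rules of Tarjan and Orlin choose the entering arc from the costs and the bases seen so far. The capacities affect them only through the ratio test, which names the leaving arc. We call such a rule *capacity-oblivious*. The restriction matters. A rule that reads all the data can solve the problem by another method and then steer toward the answer, so that its pivot count measures only the length of a walk. (Walks of linear length, not necessarily monotone, are known to exist [4].) A capacity-oblivious rule has to discover the optimum by pivoting.

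The term $m\log n$ in Orlin's bound comes from the argument of Tardos [22], in the form given by Goldberg and Tarjan [10]: every $O(\log n)$ phases of cost scaling fix the flow on one more arc. Radzik and Goldberg [21] removed the logarithm for minimum-mean cycle canceling and showed that the resulting $O(nm^2)$ bound is tight for that algorithm.

In this paper we measure progress by the number of spanning trees that might still be optimal. This number is at most $(m/n)^n$, and we halve it with an amortized constant number of phases. The result is a randomized capacity-oblivious rule with an expected bound of
$$O(nm\cdot\min\{\log(nC),\ n\log(2m/n)\})$$
pivots. For arbitrary real costs, this lowers the bound from $O(n^5\log n)$ to $O(n^4\log n)$ on dense networks and from $O(n^3\log n)$ to $O(n^3)$ on sparse ones. A deterministic version loses a factor of $\log n$ in the second term of the minimum.

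We also consider *sign-based* rules, which are told the graph, each basis, and the arcs eligible to enter it, but no numerical data. The random-facet rules [15,18] are of this kind and have subexponential expected bounds. Superpolynomial lower bounds are known for several classes of rules with restricted information on general linear programs [8]. We give a deterministic sign-based rule, with memory, that makes $O(nm^3\log n)$ pivots. If no cycle has zero cost, a variant makes $O(m^3\log n)$, which equals Orlin's strongly polynomial bound when $m=O(n)$. We know of no earlier polynomial bound for a sign-based primal network simplex rule.

Several ingredients are borrowed. Our basic phase adapts Orlin's scaling phase [20], which is related to the relaxation method of Bertsekas [3]. Our version can start from arbitrary prices, and so can test a guess. The search among guesses follows the reduction of approximate nearest-neighbor search to ball queries by Har-Peled, Indyk, and Motwani [13]. Discarding candidates by random sampling is familiar from Clarkson's work [6]. Running a cutting-plane method in the space of hidden inputs is a technique of learning theory [17] that has been applied to linear programs with unknown data [2,14].

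Section 2 fixes terminology. Section 3 describes the simplex algorithm and the pivoting procedure on which all our rules are built. Sections 4 and 5 treat capacity-oblivious and sign-based rules, respectively. Section 6 lists some open questions.

## 2. Terminology

We use the symmetric formulation of [10,23]. The graph $G=(V,E)$ is connected and has $n\ge3$ vertices, $m$ arcs, and no loops or multiple arcs. Each arc $a=(v,w)$ has a reverse $\bar a=(w,v)$ in $E$, and the two form an *edge*. Thus $m<n^2$. A *cycle* is a simple directed cycle with at least three arcs. For a nonempty proper subset $A$ of $V$, $\delta(A)$ is the set of arcs leaving $A$. Logarithms are binary.

Each arc has a real *capacity* $u(a)$ and a real *cost* $c(a)=-c(\bar a)$. If the costs are integers, $C\ge1$ bounds their magnitudes; otherwise $C=\infty$. We define $U$ from the capacities in the same way. A *circulation* is a function $f$ with $f(a)=-f(\bar a)$ and $f(a)\le u(a)$ on every arc, and with net flow zero out of every vertex. Its cost is $\frac12\sum_a c(a)f(a)$. The *residual capacity* of $a$ is $u(a)-f(a)$, and $a$ is *saturated* if this is zero. We assume that a circulation exists.

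A *price function* $p:V\to\mathbb R$ gives *reduced costs* $c_p(v,w)=c(v,w)+p(v)-p(w)$. We identify price functions that differ by a constant and write $\|p\|=\max p-\min p$. For a spanning tree $S$, let $p_S$ be the price function that gives the arcs of $S$ reduced cost zero. For all $p$, $q$, $a$, and $S$,
$$|c_p(a)-c_q(a)|\le\|p-q\|, \tag{1}$$
$$\|p_S-q\|\le(n-1)\max_{a\in S}|c_q(a)|. \tag{2}$$
Inequality (2) follows by summing along a path in $S$.

A price function $p$ is *optimal* if some circulation saturates every arc with $c_p(a)<0$. The following is complementary slackness.

**Theorem 2.1** [9]. If $p$ is optimal, then a circulation has minimum cost if and only if it saturates every arc with $c_p(a)<0$.

For $D\subseteq\delta(A)$ we define the *cut sum*
$$\kappa_{A,D}(u)=\sum_{a\in D}u(a)-\sum_{a\in\delta(A)\setminus D}u(\bar a).$$

## 3. The Primal Network Simplex Algorithm and Guided Pivoting

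A *basis* consists of a spanning tree $T$ and a choice of one *closed* arc from each nontree edge, such that some circulation saturates all closed arcs. This circulation is unique. All other arcs, including both arcs of each tree edge, are *open*.

An open nontree arc $a$ forms a *basic cycle* $\Gamma(a)$ with the tree path from its head to its tail. The arc is *pivotable* if $c(\Gamma(a))=c_{p_T}(a)<0$. A *pivot* on $a$ sends flow around $\Gamma(a)$ until some arc $b$, the *leaving arc*, is saturated. The edge of $a$ is added to $T$ and the edge of $b$ is removed; possibly $b=a$. The pivot opens $\bar a$, closes $b$, and changes the status of no other arc.

The algorithm is given a starting basis. It pivots on pivotable arcs and stops as soon as there are none. The basis is then called *optimal*, and $p_T$ is an optimal price function. Every network with a circulation has an optimal basis, and one can be found in strongly polynomial time [20].

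We break ties in the choice of the leaving arc by a perturbation like the one behind Cunningham's strongly feasible trees [7]. Let $a$ be a tree arc, let $A$ be the side of its fundamental cut that contains its tail, and let $D$ consist of $a$ and the closed arcs of $\delta(A)$. By conservation, the residual capacity of $a$ is $\kappa_{A,D}(u)$. A tree and a choice of closed arcs therefore form a basis exactly when these cut sums are all nonnegative.

**Lemma 3.1.** There is an integer function $h$, depending only on the starting tree, with the following properties for all sufficiently small $\eta>0$. Every cut sum of $u+\eta h$ is nonzero, the starting basis is a basis for $u+\eta h$, and every pivot for $u+\eta h$ is a pivot for $u$. If $u$ is integral, $\eta=1/(2n^2)$ suffices.

*Proof.* Root the starting tree, and let $g$ be the antisymmetric flow in it that sends one unit from each vertex to the root. Put $h=n-g$ on the arcs of this tree and $h=0$ elsewhere. Then $0\le h<2n$, and the starting basis remains a basis. Modulo $n$ we have $h\equiv-g$, so
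$$\kappa_{A,D}(h)\equiv-\sum_{a\in\delta(A)}g(a)\equiv-|A|\not\equiv0.$$
Also $|\kappa_{A,D}(h)|<2n^2$. Hence every perturbed cut sum is nonzero and has the sign of the original cut sum when that is nonzero. It follows that each perturbed basis is a basis for $u$. A basis exchange that leads from one basis for $u$ to another removes an arc of minimum residual capacity on the basic cycle, so it is a pivot for $u$. □

From now on $u$ denotes the perturbed capacities, multiplied by $2n^2$ in the integral case. No tree arc is ever saturated, so the leaving arc is always unique. Fix an optimal basis, with tree $T^*$. By Theorem 2.1, $p^*=p_{T^*}$ is the only optimal price function.

Our rules choose pivots with the help of an antisymmetric *guide cost* $\hat c$, a price function $p$, and a tolerance $\theta\ge0$. In Section 4 the guide cost is $c$; in Section 5 it is a guess. An arc is *admissible* if it is open and $\hat c_p(a)<-\theta$. Let $\hat p_T$ be the price function of the current tree under $\hat c$. The *height* of a vertex is $y(v)=\hat p_T(v)-p(v)$. Thus
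$$\hat c_{\hat p_T}(v,w)=\hat c_p(v,w)+y(v)-y(w). \tag{3}$$

*Guided Step.* Select a vertex $r$ of minimum height. If an admissible arc leaves $r$, pivot on such an arc. Otherwise *relabel* $r$ by decreasing $p(r)$.

By (3), the selected arc $a$ has $\hat c_{\hat p_T}(a)<-\theta$. It is therefore a nontree arc, and
$$\hat c(\Gamma(a))<-\theta. \tag{4}$$
If $\hat c=c$, it is pivotable. If $\hat c\ne c$, we check that it is pivotable and halt the guided steps if it is not.

**Lemma 3.2.** A sequence of guided steps that relabels each vertex at most $k$ times contains at most $(k+\frac12)m$ pivots.

*Proof.* We first describe the effect on the heights of a pivot on $(r,x)$ that changes the tree. Deleting the leaving edge splits the old tree in two. Let $Y$ be the part containing $r$, and normalize the heights so that those outside $Y$ do not change. The heights in $Y$ change by a common amount, so $r$ is still lowest in $Y$. By (3), the new height of $r$ exceeds $y(x)$. Thus every vertex of $Y$ ends up higher than $x$.

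It suffices to show that there is at most one pivot on an edge during any interval in which neither of its ends is relabeled, since each of the $m/2$ edges has at most $2k+1$ such intervals. Suppose there is a pivot on $a=(v,w)$. The arc $\bar a$ is inadmissible throughout the interval, so if $a$ becomes closed it stays closed. A second pivot on the edge is therefore possible only if $\bar a$ is the leaving arc of some pivot. We rule this out.

While $a$ is in the tree, (3) gives $y(v)>y(w)$. Let $W$ be the component containing $v$ of the tree with this edge deleted. We claim that $v$ is always a lowest vertex of $W$. This holds when $a$ enters, by the first paragraph.

If the claim holds before a step, the selected vertex $r$ is not in $W$, because $w$ is lower than all of $W$. A relabeling of $r$ thus preserves the claim. Consider a pivot on $(r,x)$. The tree path from $x$ to $r$ ends outside $W$, so it does not contain $\bar a$, and $\bar a$ does not leave. If the tree changes and $a$ stays in it, there are two cases.

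- Both ends of $a$ are in $Y$. The rest of the tree is reattached at $r\notin W$, so the new $W$ is $W\cap Y$. Its heights shift by a common amount.
- Neither end of $a$ is in $Y$. The new $W$ is $W\setminus Y$, together with all of $Y$ if $x\in W$. In the latter event the new heights in $Y$ exceed $y(x)\ge y(v)$.

In both cases the claim is preserved. □

A *sweep* from $p_0$ with step $\varepsilon>0$ starts with $p=p_0$ and performs guided steps with $\theta=\varepsilon$, each relabeling decreasing a price by $\varepsilon$. The sweep *succeeds* as soon as every vertex has been relabeled. It *fails* if, before then, some vertex has been relabeled $18n$ times. By Lemma 3.2 it makes $O(nm)$ pivots, whatever the initial basis and prices.

**Lemma 3.3.** During a sweep, every open arc whose tail has been relabeled has $\hat c_p(a)\ge-2\varepsilon$.

*Proof.* The inequality holds just after the tail is relabeled. Relabeling the head increases $\hat c_p(a)$. An arc opened by a pivot is the reverse of an admissible arc, so it has positive reduced cost. □

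The next lemma is our only source of information about the capacities.

**Lemma 3.4.** Suppose that $\hat c_q(a)>0$ for every open arc $a\in\delta(A)$, and let $D$ be the set of closed arcs in $\delta(A)$. Then $\kappa_{A,D}(u)<0$, whereas $\kappa_{A,D}(\hat u)\ge0$ for every capacity function $\hat u$ such that $q$ is optimal for $(\hat c,\hat u)$. In particular, the hypothesis cannot hold with $\hat c=c$ and $q=p^*$.

*Proof.* Every circulation sums to zero over $\delta(A)$. The current circulation equals $u(a)$ on $D$ and is at least $-u(\bar a)$ on the other arcs of $\delta(A)$. Hence $\kappa_{A,D}(u)\le0$, and equality is excluded by Lemma 3.1. A circulation that shows $q$ to be optimal for $(\hat c,\hat u)$ is at most $\hat u(a)$ on $D$ and equals $-\hat u(\bar a)$ on the other arcs of $\delta(A)$. Hence $\kappa_{A,D}(\hat u)\ge0$. □

## 4. A Capacity-Oblivious Pivot Rule

In this section $\hat c=c$, and we use sweeps to search for $p^*$. If all cycles have cost zero, every basis is optimal, so assume otherwise. Let $\lambda^*$ be the smallest nonzero value of $|c_{p^*}(a)|$. This quantity appears only in the analysis.

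To *test* a pair $(q,\rho)$ with $\rho>0$ is to run a sweep from $q$ with step $\varepsilon=\rho/(16n)$. We call $\rho$ the *radius* of the test.

**Lemma 4.1.**

(a) If $\|q-p^*\|\le\rho$, the test succeeds.

(b) If the test succeeds, its final price function $p$ satisfies $\|p-p^*\|\le\rho/8$.

(c) If the test succeeds and $\rho\le\lambda^*$, its final basis is optimal.

*Proof.* Let $\Delta=p^*-p$ at the end of the test, and sort the vertices by $\Delta$. There cannot be a gap of more than $2\varepsilon$ between consecutive values such that all vertices above the gap have been relabeled. If there were, let $A$ be the set of those vertices. By Lemma 3.3, every open arc $(v,w)$ leaving $A$ would have
$$c_{p^*}(v,w)=c_p(v,w)+\Delta(v)-\Delta(w)>0,$$
contrary to Lemma 3.4.

After a success every vertex has been relabeled, so $\|\Delta\|\le2(n-1)\varepsilon\le\rho/8$. This proves (b).

For (a), normalize $p^*-q$ to lie in $[0,\rho]$, and suppose that the test fails. Some vertices have not been relabeled, and they all have $\Delta\le\rho=16n\varepsilon$. Some other vertex has $\Delta\ge18n\varepsilon$. A gap of more than $2\varepsilon$ then occurs above all vertices that have not been relabeled, a contradiction.

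For (c), Lemma 3.3, part (b), and (1) give $c_{p^*}(a)\ge-2\varepsilon-\rho/8>-\lambda^*$ for every open arc. Hence $c_{p^*}(a)\ge0$ for every open arc, and no basic cycle is negative. □

An *estimate* is a pair $(p,R)$ with $R>0$ and $\|p-p^*\|\le R$. Testing an estimate always succeeds and gives an estimate of radius $R/8$. We call this *refining* the estimate. Ordinary cost scaling does nothing but refine. The next two lemmas allow us to skip any number of scales when a good guess is available.

**Lemma 4.2.** Given any $q$, we can find in $O(\log n)$ tests an estimate of radius at most $n\max\{\|q-p^*\|,\lambda^*\}$.

*Proof.* Let $\lambda_1<\dots<\lambda_k$ be the distinct nonzero values of $|c_q(a)|$, so that $1\le k\le m$. If $q\ne p^*$, define $j$ by $\lambda_j=\max_{a\in T^*}|c_q(a)|$. By (1) and (2),
$$\lambda_j\le\|q-p^*\|\le n\lambda_j.$$
If $q=p^*$, let $j=1$, so that $\lambda_j=\lambda^*$.

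In either case the test of $(q,n\lambda_i)$ succeeds for every $i\ge j$. Binary search finds an index $i$ whose test succeeded and such that either $i=1$ or the test for $i-1$ failed. Then $i\le j$, regardless of how the tests below $j$ turn out. The successful test supplies the estimate. □

**Lemma 4.3.** Let $Q$ be a nonempty set of at most $N$ price functions, and let $\mu=\min_{q\in Q}\|q-p^*\|$. In $O(\log(nN))$ tests we can find an estimate of radius at most $n\max\{2N\mu,\lambda^*\}$.

*Proof.* While $|Q|\ge3$, do the following. Choose $q\in Q$ and $\rho$, with $\rho$ as small as possible, so that
$$B=\{q'\in Q:\|q'-q\|\le\rho\}$$
contains more than half of $Q$. Then $\rho>0$. Test $(q,2\rho)$.

If the test fails, then $\|q-p^*\|>2\rho$. Every member of $B$ is therefore at least half as far from $p^*$ as $q$ is. Delete from $Q$ all members of $B$ except $q$. The distance from $p^*$ to $Q$ at most doubles.

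If the test succeeds, it returns $p$ with $\|p-p^*\|\le\rho/4$. Delete every $q'$ with $\|q'-p\|\ge\rho/2$, and add $p$. No deleted function is nearer to $p^*$ than $p$ is. The retained functions have pairwise distances less than $\rho$, so by the choice of $\rho$ they make up at most half of the old $Q$.

Either way, the new size of $Q$ is at most $|Q|/2+1$, so $|Q|-2$ is at least halved. There are thus at most $\log(2N)$ iterations. At most two functions remain, and one of them is within $2N\mu$ of $p^*$. Apply Lemma 4.2 to each and keep the estimate of smaller radius. □

We can now state the rule. It maintains an estimate $(p,R)$ and a set $H$ of *live* edges. Initially $p=0$, $R=n\max_a|c(a)|$, and all edges are live. This pair is an estimate by (2). The rule repeats the following *stage*, stopping the moment the basis is optimal. We specify $N$ and the choice of trees in Step 1 later.

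*Step 1 (sample).* Choose a nonempty family $\mathcal S$ of at most $N$ spanning trees of $(V,H)$.

*Step 2 (search).* Apply Lemma 4.3 to $\{p_S:S\in\mathcal S\}$. Adopt the resulting estimate if its radius is less than $R$.

*Step 3 (refine).* Let $R_0$ be the present radius. Refine repeatedly until a test of radius at most $R_0/(Nn^2)$ has been run.

*Step 4 (prune).* Delete from $H$ every edge whose arcs have $|c_p(a)|>R$.

A stage uses $O(\log(nN))$ tests. By (1), no edge of $T^*$ is ever pruned, so $(V,H)$ stays connected. The set $H$ is used only for sampling; the sweeps run on the whole network.

For a spanning tree $S$, let $\omega(S)=\max_{a\in S}|c_{p^*}(a)|$.

**Lemma 4.4.** Suppose a stage is completed without reaching an optimal basis. Then it divides $R$ by at least $n^2$ and leaves $R>\lambda^*/8$. Moreover, every spanning tree $S'$ of the new graph $(V,H)$ satisfies $\omega(S')<\omega(S)$ for all $S\in\mathcal S$.

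*Proof.* Let $\rho$ be the radius of the last test in Step 3. By Lemma 4.1(c),
$$\lambda^*<\rho\le R_0/(Nn^2).$$
The final radius is $R=\rho/8$, which gives the first assertion.

The same inequalities give $R_0>n\lambda^*$. By Lemma 4.3, therefore, $R_0\le2nN\mu$, where $\mu=\min_{S\in\mathcal S}\|p_S-p^*\|$. Hence $0<R\le\mu/(4n)$. By (1), every edge that survives Step 4 has $|c_{p^*}(a)|\le2R\le\mu/(2n)$. By (2), every $S\in\mathcal S$ has $\omega(S)\ge\mu/(n-1)$. □

**Lemma 4.5.** If the costs are integers and $N\le m$, the rule runs $O(\log(nC))$ tests.

*Proof.* We have $\lambda^*\ge1$, and initially $R\le nC$. By Lemma 4.4 there are $O(\log(nC)/\log n)$ stages. Each uses $O(\log n)$ tests. □

For the strongly polynomial bounds, let $\tau(H)$ be the number of spanning trees of $(V,H)$. A rooted spanning tree is determined by the parent of each nonroot vertex, so $\tau(H)$ is at most the product of the degrees. The degrees sum to at most $m$, and hence
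$$1\le\tau(H)\le(m/n)^n. \tag{5}$$

The *randomized rule* takes $N=n$ and draws the trees in Step 1 independently and uniformly. This can be done in expected polynomial time [1].

**Theorem 4.6.** From any starting basis, with ties broken as in Lemma 3.1, the randomized rule reaches an optimal basis in
$$O(nm\cdot\min\{\log(nC),\ n\log(2m/n)\})$$
pivots, both in expectation and with probability at least $1-2^{-n}$. It is capacity-oblivious and uses an expected number of arithmetic operations polynomial in $n$.

*Proof.* Condition on the history before a stage, and let $S'$ be one more independent uniform spanning tree of $(V,H)$. By symmetry, the probability that $\omega(S')$ is strictly smaller than the values of all $n$ sampled trees is at most $1/(n+1)$. Regard $\tau(H)$ as zero once the algorithm has stopped. By Lemma 4.4, the stage multiplies the expected value of $\tau(H)$ by at most $1/(n+1)$.

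By (5) and Markov's inequality, the probability that the algorithm is still running after $t$ stages is at most $(m/n)^nn^{-t}$. For
$$t=\lceil n\log(2m/n)/\log n\rceil+j$$
this is at most $2^{-n}n^{-j}$. Each stage has $O(\log n)$ tests, and each test has $O(nm)$ pivots. Together with Lemma 4.5, this gives the bound.

A test has $O(nm)$ guided steps, each taking $O(m)$ operations, and the work between tests is polynomial. No step reads a capacity or a flow value. □

The *deterministic rule* takes $N=m$. For $e\in H$, let $x(e)$ be the fraction of the spanning trees of $(V,H)$ that contain $e$. These fractions can be computed by the matrix-tree theorem. The vector $x$ lies in the spanning tree polytope of $(V,H)$, so it can be written in polynomial time as a convex combination of at most $m$ spanning trees [12, Section 6.5]. Let $\mathcal S$ consist of these trees.

**Theorem 4.7.** From any starting basis, with ties broken as in Lemma 3.1, the deterministic rule reaches an optimal basis in
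$$O(nm\cdot\min\{\log(nC),\ n\log n\log(2m/n)\})$$
pivots. It is capacity-oblivious and uses a number of arithmetic operations polynomial in $n$.

*Proof.* Let $X$ be the set of edges pruned in a stage that does not end the algorithm. By Lemma 4.4, every tree in $\mathcal S$ meets $X$. Hence $\sum_{e\in X}x(e)\ge1$.

Delete the edges of $X$ one at a time; the graph remains connected. By Rayleigh monotonicity, deleting an edge without disconnecting a graph does not decrease the fraction of its spanning trees that contain any other given edge [16, Chapter 4]. The stage therefore multiplies $\tau(H)$ by at most
$$\prod_{e\in X}(1-x(e))\le\exp(-1).$$
By (5) there are $O(n\log(2m/n))$ stages. The rest of the proof is as for Theorem 4.6. □

*Remark.* If the time spent choosing pivots is not counted, the extra factor of $\log n$ can be avoided deterministically. Let $\mathcal S$ contain all spanning trees of $G$, and let $N=|\mathcal S|$. By Lemma 4.4 the first stage ends the algorithm, and by (5) it makes $O(n^2m\log(2m/n))$ pivots.

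## 5. A Sign-Based Pivot Rule

We now hide the costs as well. The rule knows $G$, observes each basis and its set of pivotable arcs, and may remember what it has seen. It repeatedly guesses the whole instance and uses guided steps to put the guess to the test. Let
$$L=\min\{\log(nCU),\ m\log n\}.$$

We may assume that $c$ and $u$ are integral, with magnitudes at most $2^{O(L)}$. If the minimum is attained by the first term, this follows from Lemma 3.1. Otherwise, note that the bases, the pivotable arcs, and the leaving arcs depend only on the signs of the cycle costs, the cut sums, and the sums $u(a)+u(\bar a)$. Prescribing these signs gives two feasible homogeneous systems, each with at most $m$ unknowns and coefficients in $\{0,\pm1\}$. Replace each strict inequality by an inequality with margin one, take a basic solution, and clear denominators. Cramer's rule shows that the result has magnitudes at most $m!=2^{O(m\log n)}$. The rule cannot distinguish this instance from the given one.

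Regard $z=(c,u)$ as a point of $\mathbb R^d$, where $d=3m/2$, with one cost coordinate for each edge. Let
$$K=z+[0,1/(4n^2)]^d.$$
For every $(c',u')\in K$, each cycle cost is within $1/(4n)$ of its true value, and each cut sum is within $1/8$ of its true value. Also $u'\ge u$, so $u'$ admits a circulation.

A *refutation* of a guess $\hat z=(\hat c,\hat u)$ is a linear function that is smaller at $\hat z$ than at every point of $K$. Each of the following yields one.

(i) The capacities $\hat u$ admit no circulation. A maximum flow computation then finds a violated inequality of the form $u(a)+u(\bar a)\ge0$ or $\sum_{a\in\delta(A)}u(a)\ge0$ (Hoffman's theorem [9]). All of $K$ satisfies it.

(ii) A cycle has $c(\Gamma)\ge0$ and $\hat c(\Gamma)<-1/(4n)$.

(iii) A cycle has $c(\Gamma)<0$ and $\hat c(\Gamma)\ge-1/2$. Here $c(\Gamma)\le-1$ by integrality.

(iv) A cut sum has $\kappa_{A,D}(u)<0\le\kappa_{A,D}(\hat u)$. Here $\kappa_{A,D}(u)\le-1$ by integrality.

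**Lemma 5.1.** From any basis and any guess, a sign-based rule can reach an optimal basis or find a refutation in $O(nm)$ pivots.

*Proof.* Unless (i) applies, compute an optimal price function $p_0$ for the guess. Run a sweep from $p_0$ with guide cost $\hat c$ and step $\varepsilon=1/(4n)$. If it selects an arc that is not pivotable, (4) shows that (ii) applies.

Suppose the sweep fails. The function $p_0-p$ is zero at the vertices that have not been relabeled and is $18n\varepsilon$ at some vertex. Its sorted values therefore have a gap of more than $2\varepsilon$. Let $A$ be the set of vertices above the gap; all of them have been relabeled. By Lemma 3.3, every open arc leaving $A$ has $\hat c_{p_0}(a)>0$. By Lemma 3.4, (iv) applies.

Suppose the sweep succeeds. By Lemma 3.3, every basic cycle has $\hat c(\Gamma)\ge-2n\varepsilon=-1/2$. Either the basis is optimal, or (iii) applies to the basic cycle of a pivotable arc. □

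If no cycle has zero cost, one relabeling per vertex is enough. In the next proof each vertex uses the arc to its parent in a target tree last. A similar order appears in the walks of Borgwardt, De Loera, and Finhold [4].

**Lemma 5.2.** If no cycle has zero cost under $c$, the bound in Lemma 5.1 can be reduced to $3m/2$ pivots.

*Proof.* Unless (i) applies, compute an optimal basis for the guess. Let $S$ be its tree, rooted arbitrarily, and let $p_0$ be the price function of $S$ under $\hat c$. Call the closed arcs of this basis *target arcs*. Form $\tilde c$ from $\hat c$ by subtracting $1/(2n)$ on each target arc and adding $1/(2n)$ on its reverse. Then:

- $\tilde c_{p_0}$ is zero on $S$ and at most $-1/(2n)$ on the target arcs;
- $p_0$ is optimal for $(\tilde c,\hat u)$;
- the costs of a cycle under $\tilde c$ and $\hat c$ differ by at most $1/2$.

Let $\xi(v)=(1+\operatorname{depth}(v))/(5n^2)$. Perform guided steps with guide cost $\tilde c$ and $\theta=0$, starting from $p=p_0+\xi$. To relabel $v$, set $p(v)=p_0(v)-\xi(v)$. Stop when a step is about to relabel some vertex $r$ for the second time. By Lemma 3.2 there are at most $3m/2$ pivots.

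If a selected arc is not pivotable, its basic cycle has $c(\Gamma)>0$, because no cycle has zero cost. It also has $\hat c(\Gamma)<1/2$. Then (iii) applies to the reverse cycle. Assume that this does not happen.

Since $\xi\le1/(5n)$, every target arc has negative reduced cost $\tilde c_p$ throughout. Since $\xi$ increases with depth, the negative arc of an edge of $S$ points from parent to child until the child is relabeled, and from child to parent afterward.

Let $A$ be the set of descendants $v$ of $r$, including $r$, such that every vertex on the path in $S$ from $r$ to $v$ has been relabeled. An arc that leaves $A$ and has $\tilde c_{p_0}(a)\le0$ is of one of three kinds: a target arc, an arc of $S$ to a child that has not been relabeled, or the arc from $r$ to its parent.

An arc of the first two kinds has been negative throughout. It was closed when its tail was relabeled, and it has stayed closed because its reverse has never been admissible. The arc from $r$ to its parent is negative now, and it is closed because no admissible arc leaves $r$. So if $A\ne V$, Lemma 3.4 applies with guide cost $\tilde c$ and $q=p_0$, and gives (iv).

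If $A=V$, every vertex has been relabeled, and the same argument shows that every target arc is closed. The current basis is then the optimal basis of the guess, so all its basic cycles have $\hat c(\Gamma)\ge0$. Either it is optimal for $c$ as well, or (iii) applies. □

To generate the guesses we use Vaidya's cutting-plane method.

**Theorem 5.3** [25]. Let $\ell\ge\log d$, and let $K\subset\mathbb R^d$ be a convex set that lies within distance $2^\ell$ of the origin and contains a ball of radius $2^{-\ell}$. There is a deterministic algorithm that proposes points, receives a separating hyperplane for each proposed point outside $K$, and proposes a point of $K$ within $O(d\ell)$ proposals. It uses a number of arithmetic operations polynomial in $d$ and $\ell$.

**Theorem 5.4.** There is a deterministic sign-based rule that, from any starting basis and with ties broken as in Lemma 3.1, reaches an optimal basis in
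$$O(nm^2\cdot\min\{\log(nCU),\ m\log n\})$$
pivots. For networks with no cycle of zero cost, there is such a rule that makes
$$O(m^2\cdot\min\{\log(nCU),\ m\log n\})$$
pivots. Both rules use a number of arithmetic operations polynomial in $n$.

*Proof.* Our set $K$ satisfies the hypothesis of Theorem 5.3 for some $\ell=O(L)$. Submit each proposed point as a guess to Lemma 5.1, or to Lemma 5.2 for the second rule, always continuing from the current basis. Return each refutation as the separating hyperplane. A point of $K$ has no refutation, so an optimal basis is reached within $O(d\ell)=O(mL)$ guesses.

The rule does not know $L$. It tries $\ell=\lceil\log d\rceil,\ 2\lceil\log d\rceil,\ 4\lceil\log d\rceil,\dots$, abandoning each attempt when its allowance of proposals or operations is spent. The total number of guesses is still $O(mL)$. Each guess takes polynomially many operations, and $L\le m\log n$. □

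## 6. Remarks

The gain in Section 4 comes from using fewer phases; each phase still has the $O(nm)$ bound of [20]. Two questions about capacity-oblivious rules remain. One is whether a deterministic polynomial-time rule can attain the bound of Theorem 4.6. The other is whether $O(nm\,(\log n)^{O(1)})$ pivots suffice for arbitrary real costs. We have no lower bound that excludes this.

The rules of Section 5 use less information than Orlin's and in general pay for it with a larger bound. Most of the expense lies in the number of guesses, which is $O(m^2\log n)$ for real data. It would be interesting to reduce this number, or to find a polynomial sign-based rule that keeps only simple counters. We have not tried to optimize the arithmetic work of any of our rules, and we claim no improvement in running time.

## 7. References

[1] D. J. Aldous, "The random walk construction of uniform spanning trees and uniform labelled trees," *SIAM J. Discrete Math.* 3 (1990), 450–465.

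[2] X. Bei, N. Chen, and S. Zhang, "Solving linear programming with constraints unknown," *Proc. ICALP* (2015); arXiv:1304.1247.

[3] D. P. Bertsekas, "Distributed asynchronous relaxation methods for linear network flow problems," technical report, Massachusetts Institute of Technology, 1986.

[4] S. Borgwardt, J. A. De Loera, and E. Finhold, "The diameters of network-flow polytopes satisfy the Hirsch conjecture," *Math. Prog.* 171 (2018), 283–309.

[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," *Proc. FOCS* (2022), 612–623.

[6] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. Assoc. Comput. Mach.* 42 (1995), 488–499.

[7] W. H. Cunningham, "A network simplex method," *Math. Prog.* 11 (1976), 105–116.

[8] Y. Disser, G. Loho, M. Maat, and N. Mosis, "Lower bounds for ranking-based pivot rules," arXiv:2512.16684, 2025.

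[9] L. R. Ford, Jr., and D. R. Fulkerson, *Flows in Networks*, Princeton University Press, 1962.

[10] A. V. Goldberg and R. E. Tarjan, "Finding minimum-cost circulations by canceling negative cycles," *J. Assoc. Comput. Mach.* 36 (1989), 873–886.

[11] D. Goldfarb and J. Hao, "Polynomial-time primal simplex algorithms for the minimum cost network flow problem," *Algorithmica* 8 (1992), 145–160.

[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[13] S. Har-Peled, P. Indyk, and R. Motwani, "Approximate nearest neighbor: towards removing the curse of dimensionality," *Theory of Computing* 8 (2012), 321–350.

[14] S. Jabbari, R. Rogers, A. Roth, and Z. S. Wu, "Learning from rational behavior: predicting solutions to unknown linear programs," *Proc. NIPS* (2016); arXiv:1506.02162.

[15] G. Kalai, "A subexponential randomized simplex algorithm," *Proc. STOC* (1992), 475–482.

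[16] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[17] W. Maass and G. Turán, "How fast can a threshold gate learn?," *Computational Learning Theory and Natural Learning Systems*, Vol. 1, MIT Press, 1994, 381–414.

[18] J. Matoušek, M. Sharir, and E. Welzl, "A subexponential bound for linear programming," *Algorithmica* 16 (1996), 498–516.

[19] J. B. Orlin, "A faster strongly polynomial minimum cost flow algorithm," *Oper. Res.* 41 (1993), 338–350.

[20] J. B. Orlin, "A polynomial time primal network simplex algorithm for minimum cost flows," *Math. Prog.* 78 (1997), 109–129.

[21] T. Radzik and A. V. Goldberg, "Tight bounds on the number of minimum-mean cycle cancellations and related results," *Algorithmica* 11 (1994), 226–242.

[22] É. Tardos, "A strongly polynomial minimum cost circulation algorithm," *Combinatorica* 5 (1985), 247–255.

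[23] R. E. Tarjan, "Efficiency of the primal network simplex algorithm for the minimum-cost circulation problem," Technical Report CS-TR-187-88, Princeton University, 1988; *Math. of Oper. Res.* 16 (1991), 272–291.

[24] R. E. Tarjan, "Dynamic trees as search trees via Euler tours, applied to the network simplex algorithm," *Math. Prog.* 78 (1997), 169–177.

[25] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Math. Prog.* 73 (1996), 291–341.

[26] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms," *Math. Prog.* 5 (1973), 255–266.
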